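# The Price of a Stationary Actor in Finite-Horizon Learning of the Most Probable Transition Pathway

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most probable transition pathways solve a finite-horizon control problem whose optimal feedback depends on time. Actor–critic methods such as TP-DDPG nevertheless use an actor that sees only the state. This paper determines the order of the resulting loss for nonlinear systems in continuous time, when the initial state has a density and the exploration noise has variance $\nu$ per unit time. First, under nondegeneracy conditions, we show that the loss stays of order one in dimensions one and two, however large the network is. Next, we prove that in every dimension $d\ge3$ the loss has the exact order $\nu^{2(d-1)/(2d+1)}$. The upper bound comes from an actor that records time in a branching network of thin tubes, and the matching lower bound holds for all actors. Finally, we give examples and determine the order of the least relative entropy of a time-homogeneous diffusion with respect to a time-inhomogeneous one.

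## 1 Introduction

Noise can carry a dynamical system from one metastable state to another. The Onsager–Machlup action [2] ranks the possible routes over a given time, and its minimizer is the most probable transition pathway. Minimizing the action is a finite-horizon optimal control problem.

Guo, Gao, Zhang, Han and Duan [1] solve this problem with TP-DDPG, an adaptation of an infinite-horizon actor–critic method. Their actor is *stationary*: it is a function of the state alone. Their error bound takes an infimum over networks separately at each time step. However, both their terminal prediction and their trained policy use one network for all steps. This leaves a basic question open. Can a policy without a clock solve a finite-horizon problem, and at what cost?

Several works bear on this question. Huré et al. [3] avoid it by training one network per step. Pardo et al. [4] show in examples that hiding the remaining time harms an agent. Fleming [5] develops small-noise expansions for time-dependent feedback. De Nitti and Fernández-Real [6] transport one density to another by an autonomous field, without noise or a running cost. Sun et al. [7] and Helbling et al. [8] show that generative models can infer time from a high-dimensional state. Their regression bounds concern a prescribed distribution of states and become small as the dimension grows. An actor, in contrast, changes the distribution of the states it visits. We show that this lets the loss vanish in a fixed dimension. To our knowledge, its order was not known.

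Our construction borrows three ideas. Self-similar branching goes back to Kohn and Müller [9], and Kumar [10] uses three-dimensional branching pipes to bypass a planar obstruction in heat transport. Thick networks in three-space appear in Kolmogorov and Barzdin [11]. Replacing an Itô process by a homogeneous diffusion with the same occupation measure is due to Krylov [12].

The contributions of this paper are the following.

- For $d\le2$, we prove that every stationary actor loses a fixed amount as $\nu\to0$.
- For $d\ge3$, we construct uniformly bounded stationary actors with loss $O(\nu^{2(d-1)/(2d+1)})$. They can be taken to be networks with one hidden layer.
- We prove a matching lower bound, with no logarithmic gap and no restriction on the architecture. In three dimensions the loss is of order $\nu^{4/7}$.

Section 2 states the control problem. Section 3 defines the loss and describes the construction. Section 4 contains the main theorem and its proof, with the lemmas proved in the appendices. Section 5 gives examples, and Section 6 concludes.

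## 2 Mathematical Setup

Consider $dX=b(X)\,dt+\varepsilon\,dB$ in $\mathbb R^d$. Here $\varepsilon>0$ is fixed, and $b$ is smooth with bounded derivatives of every positive order.

### 2.1 Onsager–Machlup Action Functional

The action of a path $x$ on $[0,T]$ is
$$\frac12\int_0^T\big(\varepsilon^{-2}|\dot x-b(x)|^2+\nabla\cdot b(x)\big)\,dt .$$

### 2.2 Formulation of Optimal Control Problem

As in [1], the target state is imposed through a terminal cost:
$$I(y,u)=\frac12\int_0^T\big(|u|^2+\nabla\cdot b(x)\big)dt+g(x(T)),\qquad \dot x=b(x)+\varepsilon u,\quad x(0)=y. \tag{1}$$
We take $g$ smooth and bounded below, with bounded derivatives of order at least two. Write $\gamma(\cdot,y)$ for the pathway from $y$, where $y$ ranges over a closed cube $\Omega$.

**Assumption 2.1.** The map $\gamma$ is $C^2$ near $[0,T]\times\Omega$, $\gamma(0,y)=y$, and for some $c_0>0$
$$|\gamma(t,y)-\gamma(t,y')|\ge c_0|y-y'|,\qquad |\gamma(t,y)-\gamma(s,y)|\ge c_0|t-s| \tag{2}$$
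for all $s,t\in[0,T]$ and $y,y'\in\Omega$.

The first inequality lets us define the velocity field $v$ by $v(t,\gamma(t,y))=\dot\gamma(t,y)$. The second says that each pathway is a simple curve with nonzero speed. Different pathways may pass through the same point at different times. After decreasing $c_0$, (2) holds on $[0,T']$ for some fixed $T'>T$.

## 3 Reinforcement Learning Framework

### 3.1 Definition

- **State.** The initial state $X_0$ has a law $\mu$ on $\Omega$ with bounded density, and is independent of $B$.
- **Action.** A stationary actor is a bounded Borel map $A:\mathbb R^d\to\mathbb R^d$. Its drift is $W=b+\varepsilon A$. A time-dependent actor is a bounded Borel map $A(t,x)$.
- **Transition dynamics.** The state solves
$$dX_t=W(X_t)\,dt+\sqrt\nu\,dB_t, \tag{3}$$
which is well posed by [13]. The update in [1], with step $\Delta t$ and exploration variance $\sigma_{act}^2$, is the Euler scheme for (3) with $\nu=\varepsilon^2\sigma_{act}^2\Delta t$.
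- **Cost.** $\mathcal J_\nu(A)$ is the expectation of the cost in (1) along $X$, with $u$ given by $A$.

We measure the loss in two ways. The *optimality gap* is
$$\mathcal G(\nu)=\inf_{A\text{ stationary}}\mathcal J_\nu(A)-\inf_{A\text{ time-dependent}}\mathcal J_\nu(A).$$
The *pathway error* is
$$\mathcal E(\nu)=\inf_{A\text{ stationary}}\mathcal E_\nu(A),\qquad \mathcal E_\nu(A)=\mathbb E\int_0^T|W(X_t)-\dot\gamma(t,X_0)|^2dt .$$
Throughout, $\nu$ is small, the constants $c,C>0$ do not depend on $\nu$ or $A$, and $\asymp$ denotes equality up to such constants.

### 3.2 A Branching Network of Tubes

Let $d\ge3$, and rescale so that $\Omega=[0,1]^d$. The idea is to gather nearby starting points into a common thin tube. Position along the tube then tells the time.

**Scales.** Choose $\ell=2^{-n}$ with $\ell^2\asymp\nu^{2(d-1)/(2d+1)}$. Put $\eta=1/(2d)$ and
$$\ell_k=2^{-k}\ell,\qquad h_k=2^{-(1-\eta)k}\,\nu/\ell,\qquad t_k=2^{-(2-\eta)k}\,T'$$
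for $0\le k\le n$, except that $t_n=0$. Let $I_k=[t_{k+1},t_k]$ for $k<n$. Choose powers of two $\delta\asymp h_n$ and $\rho\asymp\delta\ell^{-2/(d-1)}$, with $\delta/h_n$ below a small constant fixed in Appendix 3. Direct calculation gives, for $k<n$,
$$\sum_k\Big(\frac{\ell_k^2}{t_k}+\frac{\nu^2t_k}{h_k^2}\Big)\le C\ell^2,\qquad \frac{t_kh_k^{d-1}}{\ell_k^d}\asymp2^{-k/2}\ell^2,\qquad \frac{\ell_k}{t_k}\asymp\frac\nu{h_k}\le\ell^\eta . \tag{4}$$
Also $h_k\ll\ell_k$, $\nu\ll\delta\ll\rho\ll\ell_n=\ell^2$ and $\rho^2\ll\delta$, each by a positive power of $\ell$.

**Trees.** In every dyadic cube $q\subset\Omega$ of side $\ell_k$, $0\le k\le n$, pick an independent uniform point $z_q$. An *edge* $e$ of level $k$ is a pair $q'\subset q$ of cubes with sides $\ell_{k+1}$ and $\ell_k$. Let $\zeta_e$ be the affine path on $I_k$ from $z_{q'}$ to $z_q$. Put $p_e(t)=\gamma(t,\zeta_e(t))$ and $h_e=h_k$. The *tube* of $e$ is the closed $2h_e$-neighbourhood of the curve $p_e$.

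Each cube $Q$ of side $\ell$ is the root of a tree whose leaves have side $\ell^2$. Concatenating the edges from a leaf $q$ to its root gives paths $\zeta_q$ and $p_q$ on $[0,T']$, with $p_q(0)=z_q$.

By (2) and Lipschitz extension, there are uniformly bounded, uniformly Lipschitz fields $w_Q$ with
$$w_Q(\gamma(t,z_Q))=\dot\gamma(t,z_Q),\qquad 0\le t\le T'.$$
Let $G_Q$ be the closed ball of radius $c_0(T'-T)/2$ about $\gamma(T',z_Q)$.

**Cells.** A *cell* is a closed cube of the grid $\delta\mathbb Z^d$. Let $\Sigma$ be the part in $\Omega$ of the axis-parallel lines through $\rho\mathbb Z^d$. A tree $Q$ *owns* a cell if at least one of the following holds:

1. the cell meets a tube of $Q$;
2. the cell lies in $Q$ and meets $\Sigma$;
3. the cell lies in $Q$ and meets no tube of another tree.

A cell with several owners is *shared*. The hyperplanes $x_i\in\ell\mathbb Z$ are called *walls*.

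A point of $Q$ is *free* if its distance from $p_e$ is at least $C_1h_e$ for every edge $e$ of every other tree. The constant $C_1=C_1(d)\ge7$ is fixed in Appendix 2. A point $y\in\Omega$ is *good* if:

- $\operatorname{dist}(y,p_e)\ge2C_1h_e$ for every edge $e$;
- $z_q$ is free for every leaf $q$ within $10\delta$ of $y$;
- $y$ is within $10\delta$ of at most one wall, and is not within $10\delta$ of $\partial\Omega$.

## 4 Convergence Analysis

The next assumption says that the feedback really depends on time.

**Assumption 4.1.** The density of $\mu$ is bounded away from zero near an interior point $y_*$ of $\Omega$, and $\partial_tv(0,y_*)\ne0$. If $d=2$, this vector is not parallel to $v(0,y_*)$.

Optimality of $\gamma$ is needed only for the statements about $\mathcal G$.

**Assumption 4.2.** The pathway $\gamma(\cdot,y)$ is generated by a control $u_y$, and $I(y,u)-I(y,u_y)\ge c\|u-u_y\|_{L^2}^2$ for all $u$ and all $y\in\Omega$.

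**Lemma 4.3.**

(a) *If $|A|\le M$, then $\mathcal E_\nu(A)$ is a limit of values $\mathcal E_\nu(A_j)$, where each $A_j$ is a network with one hidden ReLU layer and output activation $2M\tanh$.*

(b) *Under Assumption 4.2, every stationary actor satisfies*
$$c\,\mathcal E_\nu(A)-C\nu\le\mathcal J_\nu(A)-\inf_{\text{time-dependent}}\mathcal J_\nu\le C\,\mathcal E_\nu(A)+C\nu .$$

*Proof.* See Appendix 1. ∎

**Lemma 4.4.** *Let $d\ge3$.*

(a) *For each fixed $L$ and every $x$, the probability that $\operatorname{dist}(x,p_e)\le Lh_e$ for some $e$ is at most $C_L\ell^2$. For each $t$, the average over leaves $q$ of the density of $p_q(t)$ is at most $C$.*

*There is $\theta=\theta(d)\in(0,1/10)$ such that the following hold with probability $1-o(1)$.*

(b) *There are disjoint open sets $D_Q$, all contained in a fixed ball, and graphs $\Gamma_Q$ with these properties. The graph $\Gamma_Q$ has one vertex, called a station, in each cell owned by $Q$. Stations of cells with a common face are joined by a path of length at most $C\delta$, whose $3\theta\delta$-neighbourhood lies in the union of the two cells. The set $D_Q$ contains the open $3\theta\delta$-neighbourhood of $\Gamma_Q$ and the interior of the union of the cells owned only by $Q$.*

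(c) *Cells of $Q$ containing two free points at distance $O(\ell^2)$ are joined by a chain of $O(\ell^2/\delta)$ face-adjacent cells that lie in $Q$ and are owned by $Q$.*

*Proof.* See Appendix 2. ∎

Let $F$ be the set of points of $\Omega$ that lie in no tube and have distance less than $2\theta\delta$ from exactly one wall. On $F$, let $f$ be the unit normal pointing away from that wall, with either sign on the wall itself. An *entry point* is a point within $2\delta$ of a good point and at distance at least $2\theta\delta$ from all walls.

We first build a control that is allowed to use its past.

**Lemma 4.5.** *Let $d\ge3$. The points $z_q$ can be chosen so that Lemma 4.4(b) and (c) hold, $\mu(\text{not good})\le C\ell^2$, and there are numbers $J_q\ge0$ with $\ell^{2d}\sum_{\text{leaves}}J_q\le C\ell^2$ and the following property.*

*From each entry point $x$ in a leaf $q\subset Q$ there is an Itô process $dX=\beta_t\,dt+\sqrt\nu\,dB$, depending measurably on $x$, such that $|\beta_t|\le C$, $\beta_t=f(X_t)$ whenever $X_t\in F$, and*
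$$\mathbb E\int_0^\infty e^{-t}|\beta_t-w_Q(X_t)|^2\,\mathbf 1_{X_t\notin G_Q}\,dt\le C(\ell^2+J_q), \tag{5}$$
$$\mathbb E\int_0^\infty e^{-t}\,\mathbf 1_{\operatorname{dist}(X_t,D_Q^c)<\theta\delta}\,dt\le C\nu^3. \tag{6}$$

*Proof.* See Appendix 3. ∎

The following form of Krylov's result [12] removes the dependence on the past.

**Lemma 4.6.** *Let $dX=\beta_t\,dt+\sqrt\nu\,dB$ with $\beta$ bounded. Define a measure $\mathfrak m$ and a bounded Borel field $W$ by*
$$\mathfrak m(S)=\mathbb E\int_0^\infty e^{-t}\mathbf 1_S(X_t)\,dt,\qquad \int_SW\,d\mathfrak m=\mathbb E\int_0^\infty e^{-t}\beta_t\mathbf 1_S(X_t)\,dt .$$
*Then the solution of (3) with the same initial law has the same discounted occupation measure $\mathfrak m$.*

*Proof.* See Appendix 4. ∎

We can now state the main result.

**Theorem 4.7 (Price of a stationary actor).** *Under Assumptions 2.1 and 4.1, as $\nu\to0$,*
$$\mathcal E(\nu)\asymp\begin{cases}1,&d=1,2,\\[2pt] \nu^{\frac{2(d-1)}{2d+1}},&d\ge3.\end{cases}$$
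*If Assumption 4.2 also holds, then $\mathcal G(\nu)$ has the same order. The upper bounds are attained by networks with one hidden layer whose outputs are bounded uniformly in $\nu$.*

**Remark 4.8.** The exponent balances three errors made by $\ell^{-d}$ tubes of width $h$.

| Item | Size | Cause |
|---|---|---|
| ① | $\ell^2$ | Starting points within distance $\ell$ share a tube |
| ② | $h^{d-1}\ell^{-d}$ | An agent that starts inside a tube misreads the time |
| ③ | $\nu^2/h^2$ | The agent must be held in its tube against the noise |

The lower bound assumes no such structure. It extracts thin sets from the transition probabilities of an arbitrary actor.

**Remark 4.9.** If every episode starts at one point, as in the experiments of [1], a single field like $w_Q$ gives error $O(\nu)$. The larger loss appears when one actor must serve a neighbourhood of that point.

The nonsmooth penalty $\lambda|x-x_T|$ of [1] can pin all pathways to the target $x_T$, and then (2) fails at time $T$. The lower bounds on $\mathcal E$ still hold, because they use $\gamma$ only near $(0,y_*)$. The upper bound holds on every interval $[0,T_1]$ on which Assumption 2.1 holds.

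*Proof of Theorem 4.7.* By Lemma 4.3 it suffices to treat $\mathcal E$, and to prove the lower bounds for Lipschitz actors. Fix such an actor, let $P_y$ be the law of (3) started at $y$, and put
$$\mathsf e(y)=\mathbb E_y\int_0^T|W(X_t)-\dot\gamma(t,y)|^2dt,\qquad a^2=\mathcal E_\nu(A)+\nu .$$
Integrating (3) gives
$$\mathbb E_y\sup_{t\le T}|X_t-\gamma(t,y)|^2\le C(\mathsf e(y)+\nu). \tag{7}$$
In Steps 2–4 we assume that $a$ is below a small constant, since otherwise there is nothing to prove.

**Step 1. A short piece of a pathway determines its time and origin.** For a small ball $U_0$ about $y_*$ and any sufficiently small fixed $\tau>0$, we claim that
$$|s-s'|+|y-y'|\le C\sup_{0\le t\le\tau}|\gamma(s+t,y)-\gamma(s'+t,y')| \tag{8}$$
for $s,s'\in[0,2\tau]$ and $y,y'\in U_0$.

Let $\phi(s,x)$ be the flow of $v$ from time $s$ to time $s+\tau$. Since $v$ is $C^1$, the variational equation gives $\partial_s\phi=\tau(\partial_tv(0,y_*)+o(1))$ as $\tau$ and $U_0$ shrink. Hence $|\phi(s,x)-\phi(s',x)|\ge c|s-s'|$. Take $x=\gamma(s,y)$ and use that $\phi$ is Lipschitz in $x$. This bounds $|s-s'|$, and (2) then bounds $|y-y'|$.

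Let $U$ be the concentric ball of half the radius. Shrinking $U_0$ and then $\tau$, and rotating coordinates, we arrange three things. The density of $\mu$ is bounded below on $U_0$. The set $\gamma([0,2\tau]\times\bar U)$ lies in the interior of $U_0$. Finally, $\dot\gamma_1\ge\kappa>0$ on $[0,2\tau]\times U$.

**Step 2. The actor must use a set of small volume.** Call $y\in U$ *typical* if $\mathsf e(y)\le C_0a^2$. For large $C_0$, typical points fill at least half of $U$. By (7) there is a constant $R$ such that
$$P_y\Big(\sup_{t\le T}|X_t-\gamma(t,y)|>Ra\Big)\le\tfrac1{20}\qquad\text{for typical }y.$$
Let $\mathcal P_y$ be the closed set of paths on $[0,\tau]$ that lie within uniform distance $Ra$ of $\gamma(s+\cdot,y)$ for some $s\in[\tau,2\tau]$. Put
$$S_y=\{x:P_x(\mathcal P_y)>1/2\}.$$
For typical $y$, the Markov property gives
$$P_y(X_t\notin S_y)\le2P_y(X_{t+\cdot}\notin\mathcal P_y)\le\tfrac1{10},\qquad \tau\le t\le2\tau. \tag{9}$$

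If $x\in S_y$, then $x\in U_0$. By (8) with $(s',y')=(0,x)$, every path in $\mathcal P_y$ is at distance at least $c$ from $\gamma(\cdot,x)$. Thus (7) gives $\mathsf e(x)\ge c$. The set of points of $U_0$ with this property has volume at most $Ca^2$.

By (8), the sets $\mathcal P_y$ and $\mathcal P_{y'}$ are disjoint when $|y-y'|>Ca$, and then so are $S_y$ and $S_{y'}$. There are at least $ca^{-d}$ typical points with this separation. One of them, which we now fix, therefore satisfies
$$|S_y|\le Ca^{d+2}. \tag{10}$$

**Step 3. Staying in this set is expensive.** For a Borel set $H\subset\mathbb R$ of finite measure, define $\psi$ by
$$\psi'(r)=\frac2\nu\int_{-\infty}^re^{-2\kappa(r-r')/\nu}\mathbf 1_H(r')\,dr'.$$
Then $\kappa\psi'+\frac\nu2\psi''=\mathbf 1_H$, $0\le\psi'\le1/\kappa$ and $\int\psi'=|H|/\kappa$. Apply Itô's formula to $\psi(X^1_t)$, where $X^1$ is the first coordinate. Since $\dot\gamma_1\ge\kappa$, we get
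$$\mathbb E_y\int_0^{2\tau}\mathbf 1_H(X^1_t)\,dt\le\frac{|H|+\sqrt{2\tau\,\mathsf e(y)}}\kappa\le C(|H|+a). \tag{11}$$
If $d=1$, take $H=S_y$. Then (9)–(11) give $a\ge c$, as required.

For $d\ge2$, put $h^{d-1}=C_2a^{d+2}$. Let $H$ be the set of values of $x_1$ at which the slice of $S_y$ has $(d-1)$-volume greater than $h^{d-1}$. By (10), $|H|\le C/C_2$. For large $C_2$, (9) and (11) show that $S'=S_y\cap\{x_1\notin H\}$ satisfies
$$\int_\tau^{2\tau}P_y(X_t\in S')\,dt\ge0.8\,\tau. \tag{12}$$
On the other hand, a Gaussian vector with covariance $h^2\mathrm{Id}$ and any mean lies in $S'$ with probability at most $(2\pi)^{-(d-1)/2}<0.4$.

Put $s_0=h^2/\nu$, and suppose first that $s_0\le\tau$. On $[t-s_0,t]$, compare $X$ with the process that starts at $X_{t-s_0}$ and has drift $\dot\gamma(\cdot,y)$ and noise $\sqrt\nu\,dB$. Girsanov's theorem and Pinsker's inequality give
$$P_y(X_t\in S')\le0.4+\Big(\frac1{4\nu}\,\mathbb E_y\int_{t-s_0}^t|W(X_s)-\dot\gamma(s,y)|^2ds\Big)^{1/2}.$$
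Integrating over $t$ and using (12), we obtain $0.4\,\tau\le(\tau s_0\mathsf e(y)/4\nu)^{1/2}$. Hence $a^2\ge c\nu/s_0$. If $s_0>\tau$, this inequality follows from $a^2\ge\nu$. In both cases
$$\nu^2\le Ca^2h^2\le Ca^{2(2d+1)/(d-1)}.$$
Thus $a^2\ge c\nu^{2(d-1)/(2d+1)}$. The exponent is less than one, so the same bound holds for $\mathcal E_\nu(A)=a^2-\nu$.

**Step 4. The plane.** Let $d=2$. By Assumption 4.1, for small $s_1>0$ and $s_2=2s_1$ the vectors $v_i=v(s_i,y_*)$ are linearly independent. Choose $y_1,y_2\in U$ with $\gamma(s_i,y_i)=y_*$. Fix a small $\tau'<s_1$, and then $r\ll\tau'$.

Any two continuous curves $\omega_i$ on $[s_i-\tau',s_i+\tau']$ that lie within $r$ of $\gamma(\cdot,y_i)$ must intersect. Indeed,
$$\omega_1(s_1+t)-\omega_2(s_2+t')=tv_1-t'v_2+O(\tau'^2+r),$$
and this map has a zero by the Poincaré–Miranda theorem.

Let $\mathcal P_i$ be the closed set of paths on $[0,\tau']$ that lie within $r$ of $\gamma(s+\cdot,y_i)$ for some $s$ with $|s-s_i|\le\tau'$. Such a path has increment $\tau'v_i+O(\tau'^2+r)$, so $\mathcal P_1\cap\mathcal P_2=\emptyset$. Hence the sets $S_i=\{x:P_x(\mathcal P_i)\ge2/3\}$ are disjoint. They are closed, because $x\mapsto P_x$ is weakly continuous.

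If $a$ is small, (7) gives a starting point near $y_i$ from which the event $E_i=\{\sup_t|X_t-\gamma(t,y_i)|\le r\}$ has probability at least $0.9$. For $|t-s_i|\le\tau'$, the Markov property gives
$$P_{X_t}(\mathcal P_i)\ge P(E_i\mid\mathcal F_t).$$
By Doob's inequality, with probability at least $0.7$ the right side is at least $2/3$ for all rational $t$. Since $S_i$ is closed, some path in $E_i$ stays in $S_i$ throughout $[s_i-\tau',s_i+\tau']$. The two paths obtained for $i=1,2$ intersect, which contradicts $S_1\cap S_2=\emptyset$. Therefore $a\ge c$.

For $d\le2$, the upper bound follows by taking $A=0$.

**Step 5. The upper bound for $d\ge3$.** Fix the points $z_q$ as in Lemma 4.5. Start at a good point $y$, and use the drift $f$ until the first exit time $\tau_F$ from $F$. Near $y$, the set $F$ is either empty or a layer about a single wall. By Tanaka's formula, before $\tau_F$ the distance from this wall is at least $t+\sqrt\nu\,\tilde B_t$, for a Brownian motion $\tilde B$. So, except with probability $Ce^{-c\delta/\nu}$, we have $\tau_F\le\delta$ and $X_{\tau_F}$ is an entry point within $2\delta$ of $y$.

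Let $\pi_Q$ be the subprobability law of this entry point when $y\sim\mu$, restricted to the event that $y$ is good, this phase succeeds, and the entry point lies in $Q$. Each leaf receives mass at most $C\ell^{2d}$.

Run the control of Lemma 4.5 from $\pi_Q$ and apply Lemma 4.6. This gives a field $W_Q$, which we may take to satisfy $|W_Q|\le C$ everywhere and $W_Q=f$ on $F$. Write $\mathbb E_Q$ for integration over the $W_Q$-diffusion started from $\pi_Q$. By (5) and Jensen's inequality,
$$\sum_Q\mathbb E_Q\int_0^T|W_Q-w_Q|^2(X_t)\,\mathbf 1_{X_t\notin G_Q}\,dt\le C\ell^2. \tag{13}$$
Let $\tau_G$ be the hitting time of $G_Q$. Since $\gamma(\cdot,z_Q)$ is an orbit of $w_Q$, Gronwall's inequality and (13) give
$$\sum_Q\mathbb E_Q\sup_{t\le T\wedge\tau_G}|X_t-\gamma(t,z_Q)|^2\le C\ell^2. \tag{14}$$
By (2), the supremum is at least $c$ when $\tau_G\le T$. That event therefore has total mass at most $C\ell^2$.

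After hitting $D_Q^c$, the diffusion stays within $\theta\delta/2$ of the hitting point for time $c\delta$, with probability at least $1/2$. By (6), the total mass of exits from $D_Q$ before time $T$ is thus at most $C\nu^3/\delta\le C\ell^2$.

Now define $W=f$ on $F$, $W=W_Q$ on $D_Q$, and $W=b$ elsewhere. This definition is consistent, and $A=(W-b)/\varepsilon$ is bounded uniformly in $\nu$. After a successful entry into $Q$, the solution of (3) is the $W_Q$-diffusion until it leaves $D_Q$.

All the exceptional events above have total probability at most $C\ell^2$. Since $|W(X_t)|\le C(1+\sqrt\nu\sup_{s\le T}|B_s|)$, they contribute at most $C(\ell^2+\nu)$ to $\mathcal E_\nu(A)$. Outside these events, the time before $\tau_F$ contributes at most $C\delta$, and for $t\ge\tau_F$,
$$|W(X_t)-\dot\gamma(t,y)|\le|W_Q-w_Q|(X_t)+C|X_t-\gamma(t-\tau_F,z_Q)|+C\ell .$$
By (13) and (14), $\mathcal E_\nu(A)\le C\ell^2$. Lemma 4.3(a) supplies the network. ∎

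## 5 Examples

### 5.1 A Stochastic System with Linear Potential

Take $b(x)=-x$ and $\varepsilon=1$, as in the first experiment of [1] but in any dimension. Let $g(x)=\frac\lambda2|x-x_T|^2$ with $\lambda>0$ and $x_T\ne0$. The cost is strongly convex in $u$, so Assumption 4.2 holds. The pathways are
$$\gamma(t,y)=e^{-t}y+k(x_T-e^{-T}y)\sinh t,\qquad k=\frac\lambda{e^T+\lambda\sinh T}.$$
Since $k\sinh T<1$ and $\gamma(t,0)=kx_T\sinh t$, Assumption 2.1 holds on a small cube about the stable state $0$.

Let $\mu$ be uniform on this cube. With $k'=1+ke^{-T}$, we have
$$v(0,y)=kx_T-k'y,\qquad \partial_tv(0,y)=y+k'v(0,y).$$
Assumption 4.1 holds at $y_*=0$ if $d\ne2$, and at any interior point $y_*\notin\mathbb Rx_T$ if $d=2$. So even for this system the gap is of order $1$ in the plane and of order $\nu^{4/7}$ in three dimensions.

### 5.2 Nonlinear Systems

For a general drift, it is enough to examine one pathway.

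**Proposition 5.1.** *Suppose that $I(x_0,\cdot)$ has a unique minimizer, that its second variation is coercive, and that its pathway is simple with nonzero speed. Then Assumptions 2.1 and 4.2 hold on every sufficiently small cube about $x_0$.*

*Proof.* See Appendix 5. ∎

Assumption 4.1 has a mechanical meaning. Where the value function $V$ is smooth, $v=b-\varepsilon^2\nabla V$, and $\partial_tV$ is the conserved energy of the pathway. Thus $\partial_tv\ne0$ says that this energy has nonzero gradient with respect to the starting point.

### 5.3 Time-Homogeneous Approximation of a Diffusion

**Corollary 5.2.** *Let $v(t,x)$ be smooth and bounded with bounded derivatives, and suppose that its flow and $\mu$ satisfy Assumptions 2.1 and 4.1. Let $P^v$ and $P^W$ be the laws on $[0,T]$ of the diffusions with drifts $v(t,x)$ and $W(x)$, noise $\sqrt\nu\,dB$ and initial law $\mu$. Then, over bounded Borel $W$,*
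$$\inf_W\mathrm{KL}(P^W\,\|\,P^v)\asymp\begin{cases}\nu^{-1},&d=1,2,\\ \nu^{-3/(2d+1)},&d\ge3.\end{cases}$$

*Proof.* Take $b=0$ and $\varepsilon=1$. By Girsanov's theorem, $2\nu\,\mathrm{KL}=\mathbb E\int_0^T|W(X_t)-v(t,X_t)|^2dt$. By Gronwall's inequality, $\nu\,\mathrm{KL}+\nu\asymp\mathcal E_\nu(W)+\nu$. Now apply Theorem 4.7. ∎

## 6 Conclusion

Under our assumptions, a stationary actor can become optimal for a neighbourhood of initial states exactly when $d\ge3$. Its loss is then of order $\nu^{2(d-1)/(2d+1)}$, whereas an actor that also receives the time has pathway error $O(\nu)$. No increase in network size or sample size removes this difference. The theorem concerns the best actor for the continuous-time model (3). It does not assert that a particular training procedure finds this actor.

## Appendix 1: Proof of Lemma 4.3

**(a)** ReLU networks with one hidden layer are dense in the continuous functions on compact sets [14]. Apply this and Lusin's theorem to the coordinates of $\operatorname{artanh}(A/2M)$. We obtain uniformly bounded networks $A_j$ of the stated form with $A_j\to A$ almost everywhere.

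Since $X_t$ has a density, $\mathbb E\int_0^T|A-A_j|^2(X_t)\,dt\to0$. By Girsanov's theorem and Pinsker's inequality, the path laws converge in total variation. The fourth moments of $\sup_t|X_t|$ are bounded uniformly in $j$, so the errors converge.

**(b)** Let $I(y,u,\omega)$ be the cost (1) along the solution of
$$x(t)=y+\int_0^t(b(x)+\varepsilon u)\,ds+\omega(t).$$
The map $(u,\omega)\mapsto x$ from $L^2\times C$ to $C$ has a bounded Lipschitz derivative. Moreover $\nabla g$ is Lipschitz, and it is bounded on $\gamma(T,\Omega)$. Hence
$$\|DI(y,u,\omega)-DI(y,u_y,0)\|\le C(\|u-u_y\|+\|\omega\|).$$
Together with Assumption 4.2, this gives
$$I(y,u,0)-I(y,u_y,0)\asymp\|u-u_y\|^2,$$
$$I(y,u,\omega)-I(y,u,0)=\Lambda_y\omega+O\big(\|\omega\|\,\|u-u_y\|+\|\omega\|^2\big),$$
where $\Lambda_y$ is a bounded linear functional. For $\omega=\sqrt\nu B$ the linear term has mean zero. So every actor, stationary or not, satisfies
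$$c\,\mathbb E\|u-u_{X_0}\|^2-C\nu\le\mathcal J_\nu-\mathbb E\,I(X_0,u_{X_0})\le C\,\mathbb E\|u-u_{X_0}\|^2+C\nu .$$

Extend $A(t,\gamma(t,y))=u_y(t)$ to a bounded actor that is Lipschitz in $x$. By Gronwall's inequality it has $\mathbb E\|u-u_{X_0}\|^2\le C\nu$. Therefore the time-dependent infimum is $\mathbb E\,I(X_0,u_{X_0})+O(\nu)$.

For a stationary actor, $W(X_t)-\dot\gamma=\varepsilon(u-u_{X_0})+O(|X_t-\gamma|)$. Gronwall's inequality and (7) give $\mathbb E\|u-u_{X_0}\|^2+\nu\asymp\mathcal E_\nu(A)+\nu$, which completes the proof. ∎

## Appendix 2: Proof of Lemma 4.4

**Step 1. Volume.** By (4), $|\dot\zeta_e|\le C\ell^\eta$. So $p_e$ has bounded first and second derivatives, and (2) gives $|p_e(t)-p_e(s)|\ge c|t-s|$.

For an edge $q'\subset q$ of level $k$, the point $\zeta_e(t)$ is a convex combination of two independent uniform points. One of the weights is at least $1/2$, so its density is at most $C\ell_k^{-d}\mathbf 1_q$. With (2), this proves the density bound in (a).

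Let $r\le t_k$, and cover $I_k$ by a grid of $Ct_k/r$ times. If $\operatorname{dist}(x,p_e)\le r$, then $|p_e(t)-x|\le Cr$ at one of these times. By (2), this confines $\zeta_e(t)$ to a set of volume at most $Cr^d$ that does not depend on $e$. Thus
$$\sum_{e\text{ of level }k}\mathbb P(\operatorname{dist}(x,p_e)\le r)\le Ct_kr^{d-1}\ell_k^{-d}. \tag{15}$$
Taking $r=Lh_k$ and summing with (4) completes (a).

**Step 2. Multiplicity.** Put $r_e=(\rho+h_e)\log(1/\ell)$. By (4), $\sum_kt_k\rho^{d-1}\ell_k^{-d}\le C\ell^{1/2}$. So (15) gives
$$\sum_e\mathbb P(\operatorname{dist}(x,p_e)\le2r_e)\le\ell^{1/3}.$$
An edge shares an endpoint with at most $2^{d+1}$ others. Hence any $K=12d(2^{d+1}+1)$ edges include $12d$ with no common endpoints, and these are independent. The probability that $K$ edges satisfy $\operatorname{dist}(x,p_e)\le2r_e$ is therefore at most $\ell^{4d}$.

Take a union bound over the $C\delta^{-d}\le C\ell^{-7d/2}$ points of $\delta\mathbb Z^d$ in a large fixed ball. With probability $1-o(1)$, every $x$ satisfies $\operatorname{dist}(x,p_e)\le r_e$ for at most $K$ edges. We work on this event. In particular, a cell has at most $K+1$ owners.

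**Step 3. The graphs.** Fix $K+1$ marks in the relative interior of each face of the unit grid, invariantly under translation. Fix also $K+1$ generic interior points of the unit cube. Since $d\ge3$, segments joining distinct interior points to distinct marks are disjoint. Scale this pattern by $\delta$.

In each cell, give different owners different interior points as stations. On each face, give different marks to the common owners of the two adjacent cells. Join each owner's station to its marks. This defines $\Gamma_Q$.

The graph $\Gamma_Q$ is disjoint from the other graphs and from all cells not owned by $Q$. Each path between two stations lies in the interior of the union of its two cells. There are finitely many local patterns, so all these separations are at least $6\theta\delta$ for some $\theta(d)>0$. Let $D_Q$ be the union of the two sets named in (b). These sets are pairwise disjoint, which proves (b).

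**Step 4. The chains.** Let $x\in Q$ be free. We seek $z\in Q\cap\rho\mathbb Z^d$ with $|z-x|\le R_0\rho$ such that the segment $[x,z]$ has distance greater than $3h_e$ from $p_e$, for every edge $e$ of another tree. For large $R_0$ there are at least $c_dR_0^d$ candidates. By Step 2, at most $K$ edges can exclude any of them.

For one such edge, the part of $p_e$ within $R_0\rho+3h_e$ of $x$ corresponds to a set of times of diameter at most $C(R_0\rho+h_e)$. Since $\rho^2\ll\delta$, this part lies within $h_e$ of a line. Let $\Pi$ be a two-dimensional plane containing this line and $x$.

Suppose that $x+s(z-x)$, with $0\le s\le1$, is within $3h_e$ of $p_e$. Then
$$s|z-x|\ge(C_1-3)h_e,\qquad s\operatorname{dist}(z,\Pi)\le4h_e .$$
With $C_1=4R_0+3$, it follows that $\operatorname{dist}(z,\Pi)\le\rho$. So the edge excludes at most $C_dR_0^2$ candidates. Since $d\ge3$, we can fix $R_0$ with $c_dR_0^d>KC_dR_0^2$, and then the point $z$ exists.

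Apply this to both free points, and join the two lattice points along $\Sigma$ inside $Q$. The resulting path has length $O(\ell^2)$. The cells of $Q$ that meet it are connected through faces, and each is owned by $Q$ under rule 2 or rule 3. This proves (c). ∎

## Appendix 3: Proof of Lemma 4.5

**Step 1. Confinement.** Choose a constant $m\ge1$ with $\ell^{\eta m}\le\nu^5$. Define $Z$ on $[0,T']$ by $Z_0=0$ and, for $s\in I_k$,
$$dZ=\alpha\,ds+\sqrt\nu\,dB,\qquad \alpha=-\frac{(m+2)\nu Z}{h_k^2\chi},\qquad \chi=1-\frac{|Z|^2}{h_k^2}.$$
Freeze $Z$ at the first time $\sigma_Z$ at which $\chi\le\ell^\eta$, with $\sigma_Z=\infty$ if this does not happen by time $T'$. By (4), $|\alpha|\le m+2$ before $\sigma_Z$. By Itô's formula, the drift of $\chi^{-m}$ is
$$\frac{m\nu}{h_k^2}\chi^{-m-2}\big((d+2)\chi-2\big)\le\frac\nu{h_k^2}\big(C-\chi^{-m-2}\big).$$
At a change of level the width increases, so $\chi^{-m}$ does not increase. By (4),
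$$\mathbb E\,\chi^{-m}_{\sigma_Z\wedge T'}+\mathbb E\int_0^{\sigma_Z\wedge T'}\frac\nu{h_k^2}\chi^{-m-2}ds\le\frac{C\ell^2}\nu .$$
Since $|\alpha|^2\le C\nu^2h_k^{-2}\chi^{-2}$, we conclude that
$$\mathbb P(\sigma_Z\le T')\le\nu^3,\qquad \mathbb E\int_0^{\sigma_Z\wedge T'}|\alpha|^2ds\le C\ell^2. \tag{16}$$

**Step 2. Tracking a reference path.** With $B_s=0$ for $s<0$, put
$$N_t=\sqrt\nu\Big(B_t-\frac1\delta\int_{t-\delta}^tB_s\,ds\Big).$$
Let $\sigma_B$ be the first time $t$ at which $\sqrt\nu|B_t-B_s|\ge\theta\delta$ for some $s\in[t-\delta,t]$. Gaussian tail bounds give $\mathbb Ee^{-\sigma_B}\le C\delta^{-1}e^{-c\delta/\nu}\le\nu^3$.

Before $\sigma_B$ we have $|N|\le\theta\delta$, and $N-\sqrt\nu B$ has speed at most one. So for any adapted path $r$ of bounded speed, $X=r+N$ is an Itô process with bounded drift and noise $\sqrt\nu\,dB$.

We describe the control until a *failure*, meaning the time $\sigma_B$ or the freezing of the copy of $Z$ used below. After a failure we use the drift $f\mathbf 1_F(X)$. The period after a failure contributes $O(\nu^3)$ to (5) and (6).

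**Step 3. Reaching the leaf.** Start at the entry point $x$. For time $\delta$, use the constant unit drift pointing away from the nearest wall. The process stays at least $\theta\delta$ from that wall and at least $6\delta$ from all others. So the drift equals $f$ whenever $X\in F$. The nearby cells of $Q$ meet no tube, and hence are owned only by $Q$.

From time $\delta$ on, let $X=r+N$. The point $r_\delta=X_\delta-N_\delta$ is free and has distance at least $\delta$ from the walls. Move $r$ at unit speed straight to the station of its cell. Then move it along $\Gamma_Q$, through the chain of Lemma 4.4(c), to the station of a cell containing $z_q$. This takes time $O(\ell^2)$. Throughout, the open $3\theta\delta$-ball about $r$ lies in $Q\cap D_Q$. In particular, $X\notin F$.

**Step 4. Following the tubes.** Let $s$ denote the time since the end of Step 3, and drive $Z$ by the subsequent Brownian increments. The path
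$$Y_s=p_q(s)+Z_s-N$$
has speed at most a constant $L_0\ge1$, where $N$ is evaluated at the current time. Put $L=4(L_0+\sqrt d+1)$. The constant in the choice of $\delta$ is fixed by requiring $10L\delta\le h_n$.

Let $s_j=j\delta$. The ball of radius $L\delta$ about $Y_{s_j}$ lies in a tube of $Q$, so $Q$ owns every cell that meets it. Call step $j$ *clear* if none of these cells is shared. Define $r$ on $[s_j,s_{j+1}]$ as follows.

- If step $j$ is clear, set $r_s=Y_s+\big(1-\frac{s-s_j}\delta\big)(r_{s_j}-Y_{s_j})$. The step ends at $Y_{s_{j+1}}$.
- Otherwise, move $r$ at constant speed to the station of a cell containing $Y_{s_j}$. If the previous step was clear, move in a straight line, which lies in that step's ball. If not, $r$ is already at a station. In that case move along $\Gamma_Q$, through the cells that meet the segment from $Y_{s_{j-1}}$ to $Y_{s_j}$. For $j=0$, use $z_q$ in place of $Y_{s_{-1}}$.

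After the last full step before $T'$, keep $r$ fixed. From then on $X\in G_Q$.

The path $r$ is adapted and has bounded speed. Its open $3\theta\delta$-ball always lies in $D_Q$ and in a tube. Hence $X\notin F$, and (6) follows.

**Step 5. The cost.** During a clear step that follows a clear step, $X=p_q+Z$. Therefore
$$|\beta-w_Q(X)|\le C(\ell+|\dot\zeta_q|+|\alpha|).$$
By (4) and (16), these steps contribute $O(\ell^2)$ to (5). So do Step 3 and the step $j=0$, because of their short duration.

During every other step, $p_q(s)+Z_s$ lies within $C\delta$ of a shared cell that meets a tube of $Q$. A second owner of this cell must arise from rule 1 or rule 2. So $p_q(s)+Z_s$ lies in
$$O_Q=\{x:\operatorname{dist}(x,\Sigma)\le C\delta\}\ \cup\ \{x:\operatorname{dist}(x,p_e)\le Ch_e\text{ for an edge }e\text{ of another tree}\}.$$
The integrand in (5) is bounded. Thus (5) holds with
$$J_q=\int_0^{T'}\mathbb P_Z\big(p_q(s)+Z_s\in O_Q\big)\,ds,$$
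where the probability is over $Z$ alone.

**Step 6. Choosing the forest.** Average over the points $z_q$, which are independent of $Z$. The other trees are independent of $p_q$, so Lemma 4.4(a) bounds the contribution of the second part of $O_Q$ by $C\ell^2$. The first part has volume at most $C(\delta/\rho)^{d-1}\le C\ell^2$, and the density bound of Lemma 4.4(a) applies to it. Hence
$$\mathbb E\Big[\ell^{2d}\sum_qJ_q\Big]\le C\ell^2 .$$

For a fixed $y$, the same lemma and the independence of the trees show that the first two conditions for being good fail with probability at most $C\ell^2$. The third fails on a set of volume at most $C(\delta^2/\ell^2+\delta)\le C\ell^2$. By Markov's inequality, some realization has all the required properties. ∎

## Appendix 4: Proof of Lemma 4.6

Fix $\varphi\in C_c(\mathbb R^d)$ and a finite $p>d+1$. For bounded Borel $W$, the equation
$$\psi-\tfrac\nu2\Delta\psi-W\cdot\nabla\psi=\varphi$$
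has a solution in the Sobolev space $W^{2,p}(\mathbb R^d)$ [15, Chapter 11]. Itô's formula holds for such functions along nondegenerate Itô processes with bounded coefficients [16, §2.10]. Applying it to $e^{-t}\psi(X_t)$ gives
$$\mathbb E\psi(X_0)=\int\varphi\,d\mathfrak m+\mathbb E\int_0^\infty e^{-t}(W(X_t)-\beta_t)\cdot\nabla\psi(X_t)\,dt .$$
The last term vanishes by the definition of $W$. The same calculation for (3) shows that its discounted occupation measure also integrates $\varphi$ to $\mathbb E\psi(X_0)$. ∎

## Appendix 5: Proof of Proposition 5.1

The implicit function theorem gives a smooth family of critical controls $u_y$, with uniform quadratic growth in a fixed neighbourhood of each. Their pathways solve the smooth Pontryagin system, so $\gamma$ is smooth. Quadratic growth also holds for large $\|u\|$, since $I\ge\frac12\|u\|^2-C$.

For the remaining range, suppose that $y_j\to x_0$ and $\limsup_j\,(I(y_j,u_j)-I(y_j,u_{y_j}))\le0$. A subsequence of $u_j$ converges weakly, and its trajectories converge uniformly. The limit is the unique minimizer and the norms converge, so the convergence is strong. Hence, for $y$ near $x_0$, the excess cost is bounded away from zero outside the fixed neighbourhood. This proves Assumption 4.2 on a small cube.

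Let $(\xi,\pi,\upsilon)$ be the derivative at $x_0$ of the state, costate and control in some direction. Then $\upsilon=-\varepsilon\pi$ and $\pi(T)=\nabla^2g\,\xi(T)$. Suppose that $\xi(t_0)=0$.

If $t_0=T$, then $\pi(T)=0$ as well. If $t_0<T$, integration by parts shows that the second variation in the direction $\upsilon\mathbf 1_{[t_0,T]}$ equals $\pi(t_0)\cdot\xi(t_0)=0$. Coercivity then gives $\upsilon=0$ on $[t_0,T]$, so $\pi(t_0)=0$. In both cases $(\xi,\pi)$ solves a linear system with zero data, and so $\xi(0)=0$.

Thus $\partial_y\gamma(t,x_0)$ is invertible for all $t\in[0,T]$. This gives the first inequality of (2) on a small cube. The second holds because embedded arcs remain embedded under small $C^1$ perturbations. ∎
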